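# A MINIMAX INEQUALITY FOR HULLS OF BOUNDED HOMOLOGY WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

The minimax inequality of Ding, Kim and Tan on $H$-spaces is extended to hulls which need not be contractible, acyclic or connected. Under lower semicontinuity, KKM and coercivity conditions, there are $m$ points such that each inequality of the system holds at one of them. If the $i$th reduced Betti number mod $p$ of every hull is less than a power $q_i$ of the prime $p$, with $q_i=1$ for large $i$, one may take $m=\prod q_i$. If the hulls have no rational homology in odd degrees, one may take for $m$ any bound on their total rational Betti number, and this is best possible. Contractible hulls give $m=1$ and the original theorem. An example whose hulls are homotopy spheres shows that the total Betti number alone does not bound $m$. Three equivalent formulations are given, with applications to fixed points and systems of inequalities.

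## 1. INTRODUCTION

Fan's minimax inequality [8] rests on his infinite-dimensional form [7] of the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem. Horvath [11] saw that the convex hulls in that theorem can be replaced by any increasing family of contractible sets $F_A$, indexed by the finite sets $A$. Bardaro and Ceppitelli [2] named the resulting structure an $H$-space. In this setting Ding, Kim and Tan [5] proved a non-compact inequality for two functions $\phi\le\psi$. Its conclusion is a point $\hat y$ with $\phi(x,\hat y)\le0$ for every $x$.

Later authors weakened the continuity and coercivity assumptions, for example Tian [22] and Park [16], or passed to abstract convex spaces, as in Park [17] and Xiang–Xia–Chen [25]. Acyclic sets had already been used by McClendon [15]. Soberón [20] has recently unified many colourful and matroidal forms of the KKM theorem. These results work with hulls for which the KKM principle is proved or assumed: closed KKM families have the finite intersection property. This principle can fail as soon as one hull has a hole or two components.

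In this paper we show that bounds on the homology of the hulls control the extent of the failure. We keep the semicontinuity and KKM conditions of [5], and use a coercivity condition which is automatic on compact spaces and is that of [5] when $m=1$. We obtain points $\hat y_1,\dots,\hat y_m$ with

$$\min_{1\le j\le m}\phi(x,\hat y_j)\le 0\quad\text{for every }x .$$

The number $m$ is explicit in two cases. In the first, the mod $p$ Betti numbers of the hulls are bounded and vanish above a fixed degree. In the second, the rational homology of the hulls lies in even degrees and has bounded total dimension; here our value of $m$ is optimal. If neither the degrees nor their parity are restricted, there is no bound, even for continuous functions on compact spaces whose hulls are homotopy spheres. The new content is the case $m>1$.

The closest results with several points belong to combinatorial geometry. Tardos [21] and Kaiser [13] pierce families of $d$-intervals by topological arguments on tuples of points. The $(p,q)$-theorems of [1, 9] assume control of the intersections of the sets to be pierced. Scott and Seymour [19], proving a conjecture of Kalai and Meshulam, bound the chromatic number of a graph in terms of the Betti numbers of the independence complexes of its induced subgraphs. In our theorem nothing is assumed about the homology of the level sets of $\phi$, of their intersections, or of their nerve.

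The proof adapts two ideas from algebra. One is Kimura's use of vanishing symmetric powers to prove nilpotence [14]. The other is that the Frobenius map kills the higher homotopy groups of a simplicial commutative $\mathbb F_p$-algebra (see Bhatt–Scholze [3, Section 11]). We need a version of this for diagrams, and obtain it from the homology of symmetric powers studied by Dold [6] and Quillen [18].

Section 2 contains the inequality and the examples. Equivalent formulations follow in Section 3, and systems of inequalities are treated in Section 4.

## 2. MINIMAX INEQUALITIES

Write $\mathcal F(I)$ for the set of non-empty finite subsets of a set $I$. No separation axiom is assumed. Homology is singular, and $b_i(F;k)=\dim_k\widetilde H_i(F;k)$ is the $i$th *reduced* Betti number of $F$ over a field $k$.

Let $m$ be a positive integer. A collection of non-empty spaces has *order $m$* if it satisfies one of the following conditions.

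**(P)** There are a prime $p$ and powers $q_0,q_1,\dots$ of $p$, all but finitely many equal to $1=p^0$, such that $\prod_i q_i\le m$ and $b_i(F;\mathbb F_p)<q_i$ for every member $F$ and every $i\ge0$.

**(Q)** Every member $F$ has $b_i(F;\mathbb Q)=0$ for odd $i$, and $\sum_i b_i(F;\mathbb Q)<m$.

For instance, contractible spaces have order $1$. Spaces homotopy equivalent to a point or a circle have order $2$. Non-empty open plane sets with at most $c$ components and first Betti number at most $h$ have order $4c(h+1)$, by (P) with $p=2$.

A *hull family* in a topological space $X$, indexed by a non-empty set $I$, is a family $\{F_A:A\in\mathcal F(I)\}$ of non-empty subsets of $X$ such that $A\subset A'$ implies $F_A\subset F_{A'}$. A family $\{G(x):x\in I\}$ of subsets of $X$ is *KKM* if $F_A\subset\bigcup_{x\in A}G(x)$ for all $A$. When $I=X$ we call $(X,\{F_A\})$ a *hull space*, and call $D\subset X$ *$H$-convex* if it contains $F_A$ for all $A\in\mathcal F(D)$. A hull family or hull space has order $m$ if the collection of its sets $F_A$ does. Thus every $H$-space is a hull space of order $1$.

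We begin with an algebraic test for covering a finite set by $m$ faces of a simplicial complex. Fix a field $k$, a non-empty finite set $N$, and a non-empty family $\mathcal K$ of subsets of $N$ which is closed under taking subsets. Let $\mathcal K_m$ consist of the unions of $m$ members of $\mathcal K$.

A *diagram* $E$ is a functor from $\mathcal F(N)$, ordered by inclusion, to vector spaces over $k$. The constant diagram with value $k$ is denoted by $\mathbf k$. For $B\in\mathcal F(N)$, let $P_B(A)=k$ if $B\subset A$ and $P_B(A)=0$ otherwise. Then $\operatorname{Hom}(P_B,E)=E(B)$, so the abelian category of diagrams has enough projectives. Let $\mathbf D$ be its derived category, graded homologically, and write $E[j]$ for $E$ placed in degree $j$. A simplicial diagram is regarded as a complex by taking alternating sums of face maps. We use the following standard facts [23, Chapters 8 and 10].

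- **(D1)** A complex $E$ of diagrams is zero in $\mathbf D$ if every $E(A)$ has zero homology.
- **(D2)** If $P$ is a non-negatively graded complex of projectives, the morphisms $P\to E$ in $\mathbf D$ are the homotopy classes of chain maps.
- **(D3)** (Dold–Kan) Normalisation is an equivalence between simplicial objects and non-negatively graded complexes in an abelian category. Simplicial homotopy corresponds to chain homotopy. The normalised complex is a direct summand of the unnormalised one, and is naturally homotopy equivalent to it.

Let $T_n$ be the set of tuples $t=(\tau_0,\dots,\tau_n)$ of subsets of $N$. Coordinatewise union makes $T_n$ a commutative monoid with $t\cdot t=t$. Omission and repetition of coordinates make $T$ a simplicial monoid. The tuples all of whose coordinates meet $A$ span a simplicial ideal $J(A)$ of the monoid algebra $k[T]$, and $J(A)$ increases with $A$. Hence

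$$R(A)=k[T]/J(A)$$

defines a diagram of simplicial commutative algebras. Let $R^m(A)\subset R(A)$ be the simplicial subspace spanned by the tuples with $\tau_0\cup\dots\cup\tau_n\in\mathcal K_m$. Then

$$R^1\subset R^2\subset\cdots,\qquad R^a\cdot R^b\subset R^{a+b}.$$

For $\tau\in\mathcal K$, the $0$-simplex $(\tau)$ defines a chain map $u_\tau:\mathbf k\to R^m$ for every $m\ge1$.

**LEMMA 1.** *Let $\tau\in\mathcal K$. If $u_\tau:\mathbf k\to R^m$ is zero in $\mathbf D$, then $N\in\mathcal K_m$.*

PROOF: Suppose $N\notin\mathcal K_m$. Order $N$, and let $C(A)$ be the simplicial chain complex of the simplex with vertex set $A$. Since $C_j=\bigoplus_{|B|=j+1}P_B$, the augmentation $C\to\mathbf k$ is a projective resolution. By (D2), $\operatorname{Hom}_{\mathbf D}(\mathbf k,R^m)=H_0(\mathrm{Tot})$, where $\mathrm{Tot}$ is the total complex of

$$\operatorname{Hom}(C_j,R^m_n)=\bigoplus_{|B|=j+1}R^m(B)_n,$$

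this term having degree $n-j$.

Let $L_n\subset k[T_n]$ be spanned by the tuples whose union belongs to $\mathcal K_m$. The quotient maps give an augmented row

$$0\to L_n\to\bigoplus_{|B|=1}R^m(B)_n\to\bigoplus_{|B|=2}R^m(B)_n\to\cdots .$$

This row is a direct sum over the basis tuples $t=(\tau_0,\dots,\tau_n)$ of $L_n$. The summand of $t$ is the augmented cochain complex of the simplicial complex

$$\Sigma_t=\{B\subset N: B\cap\tau_i=\emptyset\text{ for some }i\}.$$

As $N\notin\mathcal K_m$, some $x\in N$ lies in no $\tau_i$. Then $B\in\Sigma_t$ implies $B\cup\{x\}\in\Sigma_t$. So $\Sigma_t$ is a cone and the row is exact.

Only finitely many $j$ occur, so $L\to\mathrm{Tot}$ induces an isomorphism in homology. It sends $(\tau)$ to the cycle representing $u_\tau$. The sum of the coefficients, as a functional on $L_0$, vanishes on boundaries and equals $1$ at $(\tau)$. Therefore $u_\tau\ne0$. □

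**LEMMA 2.** *Let $k=\mathbb F_p$, let $q$ be a power of $p$, and let $W$ be a diagram with $\dim W(A)<q$ for all $A$. Let $a,j\ge1$. Then for every morphism $g:W[j]\to R^a$ in $\mathbf D$, the composite of $g$ with the inclusion $R^a\to R^{aq}$ is zero.*

PROOF: For a finite pointed simplicial set $S$ and a simplicial diagram $E$, put $(S\wedge E)_n=(k[S_n]/k[*])\otimes E_n$. Take for $S$ a sphere of dimension $j-1$. By the Eilenberg–Zilber theorem, $H_i(S\wedge E)\cong H_{i-j+1}(E)$ naturally.

Shift a projective resolution of $W$ up by one degree, and let $U$ be the corresponding simplicial diagram. Then $S\wedge U$ has projective terms and is isomorphic to $W[j]$ in $\mathbf D$. By (D2) and (D3), $g$ is represented by a map of simplicial diagrams $\gamma:S\wedge U\to R^a$.

Form the symmetric power $\operatorname{Sym}^qU$ separately for each $A$ and each simplicial degree. Define

$$\Phi:U\to\operatorname{Sym}^qU,\qquad \Phi(w)=w^q,$$

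$$\mu:S\wedge\operatorname{Sym}^qU\to R^{aq},\qquad \mu(s\otimes w_1\cdots w_q)=\gamma(s\otimes w_1)\cdots\gamma(s\otimes w_q)\quad(s\in S_n).$$

The map $\Phi$ is linear because $k=\mathbb F_p$. Both are maps of simplicial diagrams; for $\mu$ this holds because all structure maps of $R$ are algebra homomorphisms. Each $R(A)_n$ is a commutative $\mathbb F_p$-algebra spanned by idempotents, so all its elements satisfy $r^q=r$. Hence

$$\mu(s\otimes\Phi(w))=\gamma(s\otimes w)^q=\gamma(s\otimes w).$$

The composite in question therefore factors through $S\wedge\operatorname{Sym}^qU$. By (D1), it remains to prove that each $\operatorname{Sym}^qU(A)$ has zero homology.

Put $V=W(A)$. A complex of vector spaces is homotopy equivalent to its homology. So by (D3), $U(A)$ is simplicially homotopy equivalent to $S^1\wedge V$, where $S^1=\Delta^1/\partial\Delta^1$. A functor applied degreewise preserves simplicial homotopies, so we may replace $U(A)$ by $S^1\wedge V$.

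Now $\operatorname{Sym}(S^1\wedge V)$ has $(\operatorname{Sym}V)^{\otimes n}$ in degree $n$, and is the bar construction computing $\operatorname{Tor}^{\operatorname{Sym}V}(k,k)$. By the Koszul resolution, $\operatorname{Tor}_i$ is $\Lambda^iV$ and has polynomial degree $i$. Thus the homology of $\operatorname{Sym}^q(S^1\wedge V)$ is $\Lambda^qV$, which vanishes since $\dim V<q$. □

The next lemma takes the place of the KKM theorem.

**LEMMA 3.** *Let $\{F_A\}$ be a hull family of order $m$ in $X$, indexed by a finite set $N$, and let $\{G(x):x\in N\}$ be a KKM family of closed sets. Then there are $y_1,\dots,y_m\in X$ such that every $G(x)$ contains some $y_j$.*

PROOF: Let $k=\mathbb F_p$ in case (P) and $k=\mathbb Q$ in case (Q). Let $Z$ be the cone over $X$. Its base $X$ is closed in $Z$, and

$$H_0(Z,F_A;k)=0,\qquad \dim H_{i+1}(Z,F_A;k)=b_i(F_A;k)\quad(i\ge0).\tag{1}$$

For $z\in Z$ put $\sigma(z)=\{x\in N:z\in G(x)\}$, and let $\mathcal K$ consist of all subsets of the sets $\sigma(z)$. As $\sigma(z)=\emptyset$ outside $X$, we have to show that $N\in\mathcal K_m$.

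The sets

$$O_y=\{z\in Z:\sigma(z)\subset\sigma(y)\}=Z\setminus\bigcup_{x\notin\sigma(y)}G(x)\qquad(y\in Z)$$

form an open cover of $Z$. Call a singular simplex *small* if its image lies in some $O_y$. Let $M(A)$ be the complex of small chains of $Z$ modulo the small chains of $F_A$. Small chains compute singular homology [10, Proposition 2.21], so $M$ is a complex of diagrams with $H_j(M(A))\cong H_j(Z,F_A;k)$.

Send a small simplex with vertices $z_0,\dots,z_n$ to $(\sigma(z_0),\dots,\sigma(z_n))$. The union of this tuple belongs to $\mathcal K$. If the simplex lies in $F_A$, then every coordinate meets $A$, by the KKM condition. We have therefore defined a chain map $f:M\to R^1$.

Fix $z\in Z$, let $e:\mathbf k\to M$ be given by the $0$-simplex $z$, and put $\tau=\sigma(z)$. Then $fe=u_\tau$. By Lemma 1, it suffices to show that $u_\tau:\mathbf k\to R^m$ is zero in $\mathbf D$.

*Case (P).* Choose $r$ with $q_i=1$ for $i\ge r$, and put $m_j=\prod_{i\ge j}q_i$. Let $M\to M_{\le j}$ be the canonical truncation, which retains the homology in degrees at most $j$. We claim that, for $j=r,r-1,\dots,0$, the composite $M\to R^1\to R^{m_j}$ factors in $\mathbf D$ as

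$$M\to M_{\le j}\xrightarrow{\,g_j\,}R^{m_j}.$$

For $j=r$ this holds because $M\to M_{\le r}$ is an isomorphism in $\mathbf D$, by (1). Suppose that $g_j$ has been found, where $j\ge1$. There is a distinguished triangle

$$H_j(M)[j]\to M_{\le j}\to M_{\le j-1}\to H_j(M)[j+1],$$

and $\dim H_j(M(A))<q_{j-1}$ for all $A$. By Lemma 2, the composite of $g_j$ with $R^{m_j}\to R^{m_{j-1}}$ vanishes on $H_j(M)[j]$. It therefore factors through $M_{\le j-1}$, and the claim follows.

By (1), $M_{\le0}$ is zero in $\mathbf D$. Since $m_0\le m$, the composite $M\to R^m$ is zero, and so is $u_\tau$.

*Case (Q).* The shuffle product makes the chain complex of $R(A)$ a graded-commutative differential graded algebra, naturally in $A$. This product maps $R^a\otimes R^b$ into $R^{a+b}$ and agrees with the given product in degree zero. Hence $f$ induces a chain map $M^{(m)}\to R^m$, where $M^{(m)}$ denotes the coinvariants of $M^{\otimes m}$ under the symmetric group, acting with the Koszul signs. This map sends $z\otimes\dots\otimes z$ to $(\tau)^m=(\tau)$. So $u_\tau$ factors through $M^{(m)}$.

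Over $\mathbb Q$, homology commutes with tensor products and with coinvariants of finite groups. By (1), the homology of $M(A)$ lies in odd degrees and has total dimension less than $m$. The homology of $M^{(m)}(A)$ is thus the $m$th exterior power of a space of dimension less than $m$, which is zero. By (D1), $u_\tau=0$. □

**LEMMA 4.** *Let $\{F_A\}$ be a hull family of order $m$ in $X$, indexed by any non-empty set $I$, and let $\{G(x):x\in I\}$ be a KKM family of closed sets. Then $I$ can be partitioned into at most $m$ non-empty classes $I_j$ such that each family $\{G(x):x\in I_j\}$ has the finite intersection property.*

PROOF: For $N\in\mathcal F(I)$, let $\Omega_N$ be the set of maps $c:I\to\{1,\dots,m\}$ such that

$$X\cap\bigcap\{G(x):x\in N,\ c(x)=j\}\ne\emptyset\qquad(j=1,\dots,m).$$

This is a closed subset of the compact space $\{1,\dots,m\}^I$, and it is non-empty by Lemma 3. Since $\Omega_{N\cup N'}\subset\Omega_N\cap\Omega_{N'}$, some $c$ belongs to every $\Omega_N$. Its non-empty fibres are the required classes. □

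Let $\phi,\psi:X\times X\to[-\infty,\infty]$. We say that $Y\subset X$ *solves* $D\subset X$ if for every $x\in D$ there is $y\in Y$ with $\phi(x,y)\le0$. A point $x$ is *coercive* if $\{y:\psi(x,y)\le0\}$ has compact closure. Equivalently, $\psi(x,\cdot)>0$ outside some closed compact set.

**THEOREM 1.** *Let $(X,\{F_A\})$ be a hull space of order $m$, and let $\phi,\psi:X\times X\to[-\infty,\infty]$ satisfy the following conditions:*

- (a) *$\phi\le\psi$ on $X\times X$;*
- (b) *$\phi(x,\cdot)$ is lower semicontinuous for every $x\in X$;*
- (c) *$\min_{x\in A}\psi(x,y)\le0$ whenever $A\in\mathcal F(X)$ and $y\in F_A$;*
- (d) *the set $X_0$ of coercive points either equals $X$ or is not solved by any set of fewer than $m$ points.*

*Then there are $\hat y_1,\dots,\hat y_m\in X$ such that*

$$\min_{1\le j\le m}\phi(x,\hat y_j)\le0\quad\text{for all }x\in X.$$

PROOF: Let $G(x)$ be the closure of $\{y:\psi(x,y)\le0\}$. These sets form a KKM family by (c), and $\phi(x,\cdot)\le0$ on $G(x)$ by (a) and (b). Partition $X$ into classes $I_j$ as in Lemma 4. If $I_j$ meets $X_0$, then one of the closed sets $G(x)$, $x\in I_j$, is compact, and we may choose $\hat y_j\in\bigcap_{x\in I_j}G(x)$.

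The set $Y$ of chosen points solves every class which meets $X_0$, and hence solves $X_0$. If some class missed $X_0$, we would have both $X_0\ne X$ and $|Y|<m$, contrary to (d). Thus $Y$ solves $X$. Repeat a point of $Y$ if necessary to obtain $m$ points. □

For comparison, here is the main result of [5] (Theorems 1 and 2 there) in the present terminology.

**THEOREM A.** *Let $(X,\{F_A\})$ be an $H$-space. Suppose that $\phi,\psi$ satisfy* (a), (b) *and* (c)*, that $\psi(x,x)\le0$ for all $x$, and that some point is coercive. Then one point solves $X$.*

For $m=1$, condition (d) says that the empty set does not solve $X_0$, that is, $X_0\neq\emptyset$. So Theorem A is contained in the case $m=1$ of Theorem 1.

REMARK. The cone was used in Lemma 3 only to obtain (1), and the same proof works with $Z=X$. Hence Lemmas 3 and 4 and Theorem 1 also hold if $H_0(X,F_A;k)=0$ for all $A$ and (P) or (Q) is satisfied with $\dim H_{i+1}(X,F_A;k)$ in place of $b_i(F_A;k)$. In particular, the conclusion of Theorem A survives if contractibility is replaced by the assumption that every inclusion $F_A\subset X$ induces an isomorphism in rational homology.

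On a compact space (d) is automatic, and the inequality can be written in Fan's form.

**COROLLARY 1.** *Let $(X,\{F_A\})$ be a compact hull space of order $m$, let $\phi,\psi$ satisfy* (a) *and* (b)*, and put $\lambda=\sup_x\psi(x,x)$. Suppose that $\{x:\psi(x,y)>\lambda\}$ is $H$-convex for every $y$. Then there are $\hat y_1,\dots,\hat y_m\in X$ with*

$$\sup_{x\in X}\ \min_{1\le j\le m}\phi(x,\hat y_j)\le\sup_{x\in X}\psi(x,x).$$

PROOF: If $y\in F_A$ and $\psi(x,y)>\lambda$ for all $x\in A$, then $H$-convexity gives $\psi(y,y)>\lambda$, which is impossible. So Theorem 1 applies to the characteristic functions of $\{\phi>\lambda\}$ and $\{\psi>\lambda\}$. □

Coercivity can also be expressed through compact $H$-convex subsets, as in [2, 16].

**COROLLARY 2.** *Let $(X,\{F_A\})$ be a hull space of order $m$, let $K\subset X$ be compact, and let $\phi:X\times X\to[-\infty,\infty]$ satisfy the following conditions:*

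- (a) *each $\phi(x,\cdot)$ is lower semicontinuous on every compact subset of $X$;*
- (b) *$\min_{x\in A}\phi(x,y)\le0$ whenever $A\in\mathcal F(X)$ and $y\in F_A$;*
- (c) *each $N\in\mathcal F(X)$ lies in a compact $H$-convex set $L$ such that $Y\cap K$ solves $N$ whenever $Y\subset L$ has at most $m$ points and solves $L$.*

*Then some subset of $K$ with at most $m$ points solves $X$.*

PROOF: Given $N$, apply Theorem 1 on $L$ with $\psi=\phi$. By (c), the closed subset of $K^m$ defined by the inequalities $\min_j\phi(x,y_j)\le0$, $x\in N$, is non-empty. These subsets decrease as $N$ increases, so they have a common point. □

For $m=1$, the requirement on $L$ in (c) is the familiar one: each $y\in L\setminus K$ admits $x\in L$ with $\phi(x,y)>0$.

We turn to the sharpness of Theorem 1. The first example shows that the parity assumption in (Q) cannot be dropped, even if $m$ is replaced by any function of the total Betti number. It was suggested by the diagram of unit spheres of subspaces which occurs in Weiss's orthogonal calculus [24].

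**EXAMPLE 1.** *For each $n\ge2$ there are a compact hull space, all of whose hulls are homotopy equivalent to odd-dimensional spheres, and a continuous function $\phi=\psi$ satisfying* (a)–(d) *of Theorem 1, such that no set of fewer than $n$ points solves $X$.*

Let $X$ be the unit sphere of $\mathbb C^n$. Put $\varepsilon=1/(4n)$, $t_1=1$ and $t_{r+1}=\varepsilon t_r^2/n$. For a finite set $B\subset X$, let $\langle B\rangle$ be its complex span and $v(B)$ the square root of its Gram determinant, with $v(\emptyset)=1$. Thus $v(B)\le1$, and $v(B\cup\{x\})=v(B)\operatorname{dist}(x,\langle B\rangle)$ for $x\notin B$.

Call $B$ *good* if $1\le|B|\le n$ and $v(B)\ge t_{|B|}$. Each vector of a good set $B$ is at distance at least $t_{|B|}$ from the span of the others. Consequently

$$w=\sum_{x\in B}c_xx\quad\text{implies}\quad |c_x|\le\|w\|/t_{|B|}.\tag{2}$$

Define

$$U_B=\{z\in\mathbb C^n:\operatorname{dist}(z,\langle B\rangle)<2\varepsilon|B|\,\|z\|\},\qquad F_A=X\cap\bigcup_{B\subset A,\ B\text{ good}}U_B .$$

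Singletons are good, so $(X,\{F_A\})$ is a hull space.

Fix $A$. Let $B_0\subset A$ be a good set of the largest possible size $d$, and put $W=\langle B_0\rangle$. Every $x\in A$ satisfies $\operatorname{dist}(x,W)\le\varepsilon t_d/n$. Indeed, either $x\in W$, or $d<n$ and $v(B_0\cup\{x\})<t_{d+1}$. By (2), for every good $B\subset A$,

$$\operatorname{dist}(w,W)\le\varepsilon\|w\|\qquad(w\in\langle B\rangle).\tag{3}$$

If $|B|<d$, then (3) and the triangle inequality give $U_B\subset U_{B_0}$.

If $|B|=d$, then $U_B=\{h_B>0\}$ for the Hermitian form

$$h_B(z)=(2\varepsilon d)^2\|z\|^2-\operatorname{dist}(z,\langle B\rangle)^2 .$$

By (3) with $B$ and $B_0$ interchanged, $h_B$ is positive definite on $W$. For $z\in W^\perp$, (3) shows that the projection of $z$ on $\langle B\rangle$ has norm at most $\varepsilon\|z\|$. Since $2\varepsilon d\le1/2$, it follows that $h_B$ is negative definite on $W^\perp$.

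Let $\pi$ be the orthogonal projection on $W$, and let $z\in U_B$ with $|B|=d$. Then $\pi z\ne0$. On the segment from $z$ to $\pi z$, the form $h_B$ is concave and positive at both ends, so this segment lies in $U_B$. After normalisation, these segments give a deformation retraction of $F_A$ onto the sphere $X\cap W$, which has dimension $2d-1$.

Finally put $\delta=t_n/(2n)$ and

$$\phi(x,y)=\psi(x,y)=\delta-|\langle x,y\rangle| .$$

Conditions (a), (b) and (d) are clear. To check (c), let $y\in X\cap U_B$ with $B\subset A$ good, and let $w$ be the projection of $y$ on $\langle B\rangle$. Then $\|w\|>1/2$, and by (2),

$$\|w\|^2=|\langle w,y\rangle|\le \frac{n\|w\|}{t_n}\max_{x\in B}|\langle x,y\rangle| .$$

So $\psi(x,y)\le0$ for some $x\in B$. On the other hand, any $n-1$ points of $X$ are orthogonal to a common $x\in X$, and $\phi(x,\cdot)=\delta>0$ at all of them.

**EXAMPLE 2.** *The value of $m$ in* (Q) *is best possible, even for simply connected hulls.*

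The sets and functions of Example 1 are unchanged when vectors are multiplied by scalars of modulus one, and the deformation commutes with these scalars. So the construction passes to $\mathbb{CP}^{n-1}$. The hulls are now homotopy equivalent to spaces $\mathbb{CP}^{d-1}$ with $d\le n$, and satisfy (Q) with $m=n$. As before, $n-1$ points do not suffice.

**EXAMPLE 3.** *One coercive point is not enough when $m\ge2$.*

Let $X=\{-1\}\cup[0,\infty)$ and $F_A=(A\cap\{-1\})\cup\operatorname{co}(A\setminus\{-1\})$. This hull space has order $2$. Put $G(-1)=\{-1\}$ and $G(x)=[x,\infty)$ for $x\ge0$. Let $\phi(x,y)=\psi(x,y)$ be $0$ for $y\in G(x)$ and $1$ otherwise. Then (a), (b) and (c) hold and $-1$ is coercive, but no finite set solves $X$.

We do not claim that the product in (P) is optimal in general. In Example 1 it gives $2^n$, whereas the lower bound proved there is $n$.

## 3. EQUIVALENT FORMULATIONS OF THE INEQUALITY

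Theorem 1 has the following three equivalent forms. In each of them $(X,\{F_A\})$ is a hull space of order $m$. For $D\subset X$ put $\operatorname{hull}D=\bigcup_{A\in\mathcal F(D)}F_A$. Set-valued maps may have empty values, and $S^{-1}(x)=\{y:x\in S(y)\}$. An intersection of subsets of $X$ over an empty index set means $X$.

**THEOREM 2.** (Geometric Form) *Let $B\subset C\subset X\times X$, and let $X_0$ be the set of those $x$ for which $\{y:(x,y)\notin C\}$ has compact closure. Suppose that*

- (a) *$\{y:(x,y)\in B\}$ is open for every $x$;*
- (b) *$A\times\{y\}\not\subset C$ whenever $A\in\mathcal F(X)$ and $y\in F_A$;*
- (c) *either $X_0=X$, or every $Y\subset X$ with $|Y|<m$ admits $x_0\in X_0$ with $\{x_0\}\times Y\subset B$.*

*Then there is $Y\subset X$ with $|Y|\le m$ such that $\{x\}\times Y\not\subset B$ for every $x\in X$.*

**THEOREM 3.** (Fixed Point Version) *Let $S,T$ be set-valued maps of $X$ into itself, and let $X_0$ be the set of those $x$ for which $X\setminus T^{-1}(x)$ has compact closure. Suppose that*

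- (a) *$S(y)\subset T(y)$ for every $y$, and $S^{-1}(x)$ is open for every $x$;*
- (b) *either $X_0=X$, or $X_0$ meets $\bigcap_{y\in Y}S(y)$ for every $Y\subset X$ with $|Y|<m$;*
- (c) *$S(y_1)\cap\dots\cap S(y_m)\neq\emptyset$ for all $y_1,\dots,y_m\in X$.*

*Then $\hat y\in\operatorname{hull}T(\hat y)$ for some $\hat y\in X$.*

**THEOREM 4.** (Maximal Element Version) *Let $S,T$ satisfy* (a) *and* (b) *of Theorem 3, and suppose that $y\notin\operatorname{hull}T(y)$ for every $y$. Then there are $\hat y_1,\dots,\hat y_m\in X$ with $S(\hat y_1)\cap\dots\cap S(\hat y_m)=\emptyset$.*

If $S(y)$ is the set of alternatives preferred to $y$, Theorem 4 provides $m$ alternatives such that nothing is preferred to all of them.

PROOF OF "THEOREM 1 ⇒ THEOREM 2": Apply Theorem 1 with $\phi$ the characteristic function of $B$ and $\psi$ that of $C$. The coercive points are those of $X_0$, and $Y$ solves $\{x\}$ exactly when $\{x\}\times Y\not\subset B$. □

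PROOF OF "THEOREM 2 ⇒ THEOREM 4": Put $B=\{(x,y):x\in S(y)\}$ and $C=\{(x,y):x\in T(y)\}$. If $y\in F_A$ and $A\times\{y\}\subset C$, then $y\in\operatorname{hull}T(y)$, which is excluded. So Theorem 2 applies, and its set $Y$ satisfies $\bigcap_{y\in Y}S(y)=\emptyset$. □

PROOF OF "THEOREM 4 ⇒ THEOREM 1": Put $S(y)=\{x:\phi(x,y)>0\}$ and $T(y)=\{x:\psi(x,y)>0\}$. Conditions (a), (b) and (d) of Theorem 1 give (a) and (b) of Theorem 3. Condition (c) of Theorem 1 says that $y\notin\operatorname{hull}T(y)$ for every $y$. The points supplied by Theorem 4 solve $X$. □

Theorems 3 and 4 are contrapositives of each other.

The following extension of Browder's fixed point theorem [4] requires no hull family to be given in advance.

**COROLLARY 3.** *Let $X$ be a non-empty compact space and $T$ a set-valued map of $X$ into itself. Suppose that*

- (a) *$T^{-1}(x)$ is open for every $x$;*
- (b) *the non-empty sets of the form $\bigcap_{y\in Y}T(y)$, $Y\subset X$, including $X$ itself, form a collection of order $m$;*
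- (c) *$T(y_1)\cap\dots\cap T(y_m)\ne\emptyset$ for all $y_1,\dots,y_m\in X$.*

*Then $T$ has a fixed point.*

PROOF: The sets $F_A=\bigcap\{T(y):A\subset T(y)\}$ contain $A$ and increase with $A$. By (b), they make $X$ a hull space of order $m$. Moreover $\operatorname{hull}T(y)\subset T(y)$ for every $y$. Apply Theorem 3 with $S=T$. □

## 4. SYSTEMS OF INEQUALITIES

Since the index set in Lemma 4 is arbitrary, level sets of the given functions can themselves serve as hulls.

**THEOREM 5.** *Let $I$ be a non-empty set, $X$ a non-empty compact space, $\rho\in\mathbb R$ and $f,g:I\times X\to\mathbb R$. Suppose that*

- (i) *$f\le g$, and $f(x,\cdot)$ is lower semicontinuous for every $x\in I$;*
- (ii) *the non-empty sets among $\{y\in X:\min_{x\in A}g(x,y)\le\rho\}$, $A\in\mathcal F(I)$, form a collection of order $m$.*

*Then at least one of the following holds:*

1. *there is $x\in I$ with $g(x,y)>\rho$ for all $y\in X$;*
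2. *there are $\hat y_1,\dots,\hat y_m\in X$ with $\min_jf(x,\hat y_j)\le\rho$ for all $x\in I$.*

PROOF: If the first alternative fails, all the sets in (ii) are non-empty and form a hull family of order $m$. By (i), the sets $G(x)=\{y:f(x,y)\le\rho\}$ are closed and form a KKM family. By compactness, the sets $G(x)$ in each class of Lemma 4 have a common point. □

**THEOREM 6.** *Let $I,X,f,g$ be as in Theorem 5. Suppose that* (i) *holds, and that* (ii) *holds for every real $\rho>\sup_x\inf_yg(x,y)$. Then*

$$\min_{y_1,\dots,y_m\in X}\ \sup_{x\in I}\ \min_{1\le j\le m}f(x,y_j)\ \le\ \sup_{x\in I}\ \inf_{y\in X}g(x,y).$$

PROOF: The function $\sup_x\min_jf(x,y_j)$ is lower semicontinuous on the compact space $X^m$, so it attains its minimum. For each real $\rho$ greater than the right-hand side, the first alternative of Theorem 5 fails. The minimum is therefore at most $\rho$. □

When $m=1$ and $f=g$, Theorem 6 gives a minimax equality.

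Horvath and Lassonde [12] obtain a common point of a family of sets from the connectivity of its unions. Our next result allows the unions to have homology.

**COROLLARY 4.** *Let $\{G(x):x\in I\}$ be a non-empty family of non-empty closed compact subsets of a topological space. If the unions $\bigcup_{x\in A}G(x)$, $A\in\mathcal F(I)$, form a collection of order $m$, then some set of at most $m$ points meets every $G(x)$.*

PROOF: Apply Lemma 4 with these unions as hulls, and use compactness in each class. □

**COROLLARY 5.** *Let $\mathcal K$ be a non-empty finite simplicial complex whose non-empty induced subcomplexes form a collection of order $m$. Then the vertex set of $\mathcal K$ is a union of $m$ faces.*

PROOF: Let $F_A$ be the polyhedron of the subcomplex induced on $A$. For a vertex $x$, let $G(x)$ be the closed set of points of $|\mathcal K|$ at which the barycentric coordinate of $x$ is at least as large as all the others. This is a KKM family, and $\{x:y\in G(x)\}$ is a face for every $y$. Apply Lemma 3. □

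For flag complexes, Scott and Seymour [19] obtain a bound which depends only on the total Betti numbers of the induced subcomplexes. Example 1 shows that no such bound exists for general hull families.

Our last example shows that the prime powers in (P) cannot in general be replaced by arbitrary integers.

**EXAMPLE 4.** Let $\mathcal K$ be the six-vertex triangulation of the real projective plane. It has all $15$ edges and $10$ triangles, with five triangles at each vertex and two at each edge.

Its non-empty induced subcomplexes are connected and carry no non-zero $2$-cycle over $\mathbb F_3$. Those on at most three vertices are simplices or circles. Those on four, five and six vertices have Euler characteristic $0$, $0$ and $1$ respectively. Hence, over $\mathbb F_3$, they all have $b_1\le1$ and $b_i=0$ for $i\ne1$.

Corollary 5, with $p=q_1=3$, covers the vertices by three faces. By inclusion and exclusion, each triangle meets $3\cdot5-3\cdot2+1=10$ triangles, so no two triangles are disjoint. Thus two faces do not suffice, although $b_1<2$ throughout.
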